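# Fast Spectral Decay Is Catastrophic: Kernel Overfitting on the Sphere without Gaussian Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallinar et al. (2022) classify the overfitting of kernel regression by its eigenvalues. They predict that a spectrum $i^{-\alpha}$ amplifies label noise by the factor $\alpha$, and that sufficiently fast decay makes the risk diverge. Their theorem concerns an approximate risk formula, derived by replacing the eigenfunctions with independent Gaussians. We prove the catastrophic prediction for kernel regression itself. For uniform inputs on a sphere of fixed dimension $d\ge2$, every dot-product kernel and every ridge, the noise error diverges almost surely whenever the predicted overfitting coefficient diverges. Consequently, no infinitely smooth dot-product kernel of infinite rank interpolates in a benign or tempered way. For $d\ge5$ we also prove that a decay exponent $\alpha$ forces noise amplification of order at least $\alpha/\log\alpha$, within a logarithm of the predicted value.

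## 1 Introduction

An estimator that fits noisy labels exactly may have a risk that tends to the Bayes risk, to a larger finite value, or to infinity. Mallinar et al. (2022) call these outcomes *benign*, *tempered* and *catastrophic* overfitting. Their main theorem places kernel regression (KR) in this taxonomy. Without a ridge, and with noise variance $\sigma^2$, eigenvalues $i^{-\alpha}$ give limiting risk $\alpha\sigma^2$. Eigenvalues whose successive ratios fall at least as fast as those of $i^{-\log i}$ give infinite limiting risk.

These limits are computed from the eigenlearning formula (Simon et al., 2021), which rests on a Gaussian universality assumption. In fixed dimension the assumption is hard to justify, since all the eigenfunctions depend on the same few coordinates. Nor is divergence a consequence of the spectrum alone. On equally spaced points of the circle, a Fourier calculation shows that interpolation with any stationary kernel has noise error at most $\sigma^2$. A proof of catastrophic overfitting must therefore use the randomness of the sample.

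### 1.1 Summary of Contributions

We give such a proof on the sphere. Section 2 fixes the setting, and Section 3 states the theorem, which has three parts.

1. Whenever the eigenlearning overfitting coefficient diverges, the true noise error diverges almost surely. The eigenvalues need not be monotone in the harmonic degree, and the kernel and ridge may change with the sample size.
2. Decay faster than every power law makes the ridgeless risk unbounded.
3. Under a ratio condition on the eigenvalues, the noise error has an explicit lower bound. For $d\ge5$ it matches the power-law prediction up to a logarithmic factor.

Sections 4 and 5 discuss what remains open. Appendix A contains the proofs.

### 1.2 Relation to Prior Work

Zhou et al. (2024) sharpen the trichotomy while retaining the Gaussian assumption. In particular, they show that $\sum_{i>k}\lambda_i=o(k\lambda_{k+1})$ makes the predicted risk diverge. Medvedev et al. (2024) study the Gaussian kernel on the sphere under the same assumption. C. Cheng and Montanari (2024) justify risk formulas for independent or suitably concentrated features. T. S. Cheng et al. (2024) prove catastrophic overfitting for exponential spectra with independent sub-Gaussian features. Spherical harmonics in fixed dimension do not meet these hypotheses.

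For actual kernels in fixed dimension, inconsistency is known in many cases (Rakhlin and Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023; Haas et al., 2023; Karhadkar et al., 2026). The closest setting to ours is that of Haas et al., who bound the expected excess risk of Sobolev dot-product kernels below by an unspecified positive constant. Bounds of this kind do not distinguish tempered from catastrophic behavior, and they show no growth with $\alpha$.

For regression on finitely many features, Holzmüller (2021) proves that the expected risk peaks when the number of features is close to the sample size. Mourtada (2022) proves a distribution-free Marchenko–Pastur lower bound, whose leave-one-out argument we reuse. See also Ghosh and Belkin (2023). To apply this idea to a kernel of infinite rank, one must show that roughly its first $n$ eigenfunctions do almost all of the fitting. Lemma 4 supplies that step by controlling the small singular values of a nearly square matrix of spherical harmonics. Tucci and Whiting (2014) study related Vandermonde matrices.

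## 2 Overfitting on the Sphere

### 2.1 Definitions

Fix $d\ge2$. Let $\nu$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Write $\mathcal Y_\ell$ for the spherical harmonics of degree $\ell$, and put $d_\ell=\dim\mathcal Y_\ell$ and $N_L=\sum_{\ell\le L}d_\ell$. A *dot-product kernel* is
$$K(x,x')=\sum_{\ell\ge0}\mu_\ell d_\ell\,G_\ell(x\cdot x'),\qquad \mu_\ell\ge0,\quad\sum_\ell\mu_\ell d_\ell<\infty,$$
where $G_\ell$ is the Gegenbauer polynomial with $G_\ell(1)=1$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the positive $\mu_\ell$, repeated $d_\ell$ times and sorted. As in Mallinar et al., all kernels have infinite rank.

The inputs $x_1,x_2,\dots$ are i.i.d. from $\nu$. The labels are $y_i=f^*(x_i)+\xi_i$, where $f^*\in L^2(\nu)$ is arbitrary and the $\xi_i$ are independent centered noise variables of variance $\sigma^2>0$. With ridge $\delta\ge0$ and kernel matrix $\mathbf K$, KR returns
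$$\hat f(x)=\big(K(x,x_i)\big)_{i\le n}(\mathbf K+\delta\mathbf I)^{-1}\mathbf y=\sum_{i=1}^n y_i\,u_i(x).$$
The matrix $\mathbf K$ is almost surely invertible, because the evaluation determinant of $n$ independent harmonics is a nonzero analytic function of the inputs.

Define the *noise amplification*
$$V_n=\sum_{i=1}^n\|u_i\|^2 .$$
Given the inputs, the expected test MSE is at least $\sigma^2(1+V_n)$. The expected risk therefore satisfies $\mathcal R_n\ge\sigma^2(1+\mathbb EV_n)$ for every target.

### 2.2 The Spectral Prediction

The eigenlearning formula predicts that noise contributes $\mathcal E_0\sigma^2$ to the risk, where
$$\mathcal E_0=\frac{n}{n-\sum_i\mathcal L_i^2},\qquad \mathcal L_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad\sum_i\mathcal L_i+\frac\delta\kappa=n.\tag{1}$$
The trichotomy of Mallinar et al. is obtained by computing the limit of $\mathcal E_0$. Our results concern $V_n$.

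## 3 Catastrophic Overfitting in Kernel Regression

**Theorem 1 (Catastrophic overfitting without universality).** *Fix $d\ge2$.*

**(a)** *Let the dot-product kernel and the ridge depend arbitrarily on $n$. Along any sequence of sample sizes on which*
$$\mathcal E_0\to\infty\qquad\text{or}\qquad\frac{\delta+\sum_{i>n}\lambda_i}{n\lambda_n}\to0,$$
*we have $V_n\to\infty$ almost surely, and $\mathcal R_n\to\infty$.*

**(b)** *Let $\delta=0$ and let the kernel be fixed, with $\lambda_i=O(i^{-a})$ for every $a$. Then $\limsup V_n=\infty$ almost surely, and $\limsup\mathcal R_n=\infty$. For some such kernels, $V_n\to0$ in probability along a subsequence.*

**(c)** *For each $\eta\in(0,1)$ there are $c_*,\alpha_0>0$, depending only on $d$ and $\eta$, with the following property. Let $\delta=0$ and $\alpha_0\le\alpha\le n^{1/d}$. Suppose that $(\mu_\ell)$ is positive and nonincreasing, and that*
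$$\frac{\mu_{\ell+1}}{\mu_\ell}\le\exp\Big(-\frac{\alpha}{\max(\ell,n^{1/d})}\Big)\qquad\text{for all }\ell\ge n^{1/d}/\alpha.\tag{2}$$
*Then, with probability at least $1-\eta$,*
$$V_n\ge\begin{cases}c_*\,\alpha/\log\alpha,&d\ge5,\\ c_*\,\alpha^{d/(d+2)},&2\le d\le4.\end{cases}$$

The proof is in Appendix A. For clause (a), we show that KR behaves in most directions like regression on $(1+o(1))n$ features, and so inherits the double descent peak. For clause (c), we assign to each test point the degree up to which the sample determines functions at that point. If $V_n$ is small, these degrees must be spread over a wide range. Analytic continuation and the randomness of the sample force them into a narrow one.

The theorem has the following consequences.

- **The catastrophic clause of the trichotomy holds for the true risk.** Its ratio condition gives $\sum_{i>n}\lambda_i/\lambda_n\le\sum_{i>n}(n/i)^{2\log n}=o(n)$. Clause (a) thus covers every spectrum within constant factors of one satisfying that condition, which leaves room for multiplicities.
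- **The spectrum $i^{-\log i}$ has an explicit rate.** For $\mu_\ell=N_\ell^{-\log N_\ell}$, condition (2) holds with $\alpha=\log n$ for large $n$. For $d\ge5$, this gives $\mathcal R_n\gtrsim\sigma^2\log n/\log\log n$.
- **Power laws cost nearly as much as predicted, or more.** Take $\mu_\ell=N_\ell^{-\alpha}$, or the Matérn spectrum $\mu_\ell=(1+\ell(\ell+d-1))^{-\alpha d/2}$. Then $\lambda_i\asymp i^{-\alpha}$, and (2) holds for large $n$. For $d\ge5$ and $\alpha\ge\alpha_0$, we get $\liminf\mathcal R_n\ge c_d\,\sigma^2\alpha/\log\alpha$. The prediction is $\alpha\sigma^2$.
- **Geometric decay gives polynomial divergence.** If $\sup_\ell\mu_{\ell+1}/\mu_\ell<1$, we may take $\alpha\asymp n^{1/d}$. Then $\mathcal R_n\gtrsim\sigma^2n^{1/d}/\log n$ for $d\ge5$. This includes the Gaussian kernel of fixed bandwidth, for which $\mu_\ell$ is proportional to a Bessel function $I_{\ell+(d-1)/2}(\beta)$.
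- **Smooth kernels are never benign or tempered.** A $C^\infty$ dot-product kernel has $\mu_\ell=O(\ell^{-a})$ for all $a$, so clause (b) applies to its interpolant.

**Comparison with Mallinar et al. (2022).** Those authors ask whether all decay faster than power laws is catastrophic. Clause (b) answers this for the true noise error on the sphere: it is always unbounded, but it need not tend to infinity. Clause (a) shows that it does tend to infinity whenever $\mathcal E_0$ does, and in particular under the criterion of Zhou et al. (2024).

## 4 Limitations

The proofs use rotation invariance of both the kernel and the input distribution, and they exclude the circle. We prove no upper bound for power-law kernels. Clause (c) therefore nearly matches the *prediction*, but we do not show that it is close to the true value. We also do not know whether its logarithm can be removed, or whether a nearly linear bound holds with high probability for $d\le4$.

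## 5 Conclusion

On spheres, the prediction that fast spectral decay causes catastrophic overfitting is correct without any universality assumption. In dimension at least five, the predicted cost of a power law is also a valid lower bound up to a logarithm. Extending these statements to nonuniform inputs is a natural next step.

## Appendix A. Proof of Theorem 1

We write $f_\ell$ for the component of $f$ in $\mathcal Y_\ell$, and use the following standard facts.

- We have $d_\ell\asymp(1+\ell)^{d-1}$. An orthonormal basis of $\mathcal Y_\ell$ satisfies the addition formula $\sum_iY_i(x)Y_i(x')=d_\ell G_\ell(x\cdot x')$.
- A kernel $k(x\cdot x')$ acts on $\mathcal Y_\ell$ as the scalar $\int kG_\ell\,d\nu$ (Funk–Hecke).
- For $d\ge2$ and $0<s<\pi$ (Szegő, 1975, §7.33),
$$|G_\ell(\cos s)|\le\min\{1,\;C(\ell\sin s)^{-1/2}\}.\tag{3}$$
- If $F$ is a symmetric function of $m$ i.i.d. variables and $F'$ depends only on the first $m-1$, then $\operatorname{Var}F\le m\,\mathbb E(F-F')^2$ (Efron–Stein). If changing one variable changes $F$ by at most $1$, then $\Pr(|F-\mathbb EF|\ge t)\le2e^{-2t^2/m}$ (McDiarmid). See Boucheron et al. (2013).

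For a unit tangent vector $v$ at $x$, let $z_{x,v}(s)=x\cos s+v\sin s$, and define the average along this great circle
$$\mathcal A_\tau f(x,v)=\frac1\pi\int_{\mathbb R}\frac{\tau}{s^2+\tau^2}\,f(z_{x,v}(s))\,ds.$$
Pairs $(x,v)$ carry the rotation-invariant probability measure.

**Lemma 2 (Propagation of smallness).** *Let $F:\mathbb S^d\to\mathbb R^k$ be a polynomial map of degree at most $L$. Suppose that $|F|\le1$ everywhere and $|F|\le e^{-t}$ on a set $Z$, where $t\ge0$.*

*(i) For $\tau>0$, we have $|F(z_{x,v}(i\tau))|\le\exp\big(L\tau-t\,\mathcal A_\tau1_Z(x,v)\big)$.*

*(ii) If $Z$ covers a fraction $\theta$ of a cap $B$ of radius $\rho\le1$, then $\sup_B|F|\le\exp(L\rho-c\theta t)$, with $c=c(d)>0$.*

*Proof.* Let $e\in\mathbb C^k$ be a unit vector. Then $g(s)=\langle F(z_{x,v}(s)),e\rangle$ is a trigonometric polynomial of degree at most $L$, so $e^{\pm iLs}g(s)$ is bounded in the upper or lower half-plane, respectively. The Poisson inequality gives
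$$\log|g(u\pm i\tau)|\le L\tau+\frac1\pi\int_{\mathbb R}\frac{\tau\log|g(s)|}{(s-u)^2+\tau^2}\,ds.$$
This proves (i).

For (ii), fix $x\in B$. By polar coordinates about $x$, some $v$ has $z_{x,v}(s)\in Z$ on a subset of $[0,2\rho]$ of length at least $c\theta\rho$. On the complex square $[-\rho,\rho]+i[-\rho,\rho]$, the display then bounds $\log|g|$ by $L\rho-c\theta t$ on the horizontal sides and by $L\rho$ on the vertical sides. The horizontal sides have harmonic measure $1/2$ from the center. Subharmonicity gives the bound at $s=0$. ∎

**Lemma 3 (Local traces concentrate).** *Let $\mathcal G$ be the Hilbert space with squared norm $\sum_\ell g_\ell\|f_\ell\|^2$, where $g_\ell\in[1,\infty]$ and $\sum d_\ell/g_\ell<\infty$. Let $\Theta$ be the projection onto any set of degrees. For an orthonormal basis $(f_i)$ of $\{f\in\mathcal G:f(x_1)=\dots=f(x_m)=0\}$, put $p=\sum_i(\Theta f_i)^2$. Then, for every $\psi\in L^2(\nu)$,*
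$$\operatorname{Var}\int\psi p\,d\nu\le m\|\psi\|^2.$$

*Proof.* Deleting $x_m$ adds at most one unit vector $u$ to the basis. Set $u=0$ if it adds none. Since $\|\Theta u\|\le1$, the squared change in the integral is
$$\Big(\int\psi\,(\Theta u)^2d\nu\Big)^2\le\int\psi^2(\Theta u)^2d\nu.$$
By rotation invariance, $\mathbb E(\Theta u)(x)^2$ does not depend on $x$, so it is at most $1$. Apply Efron–Stein. ∎

### A.1 Clause (a): predicted divergence implies divergence

Let $E$ be a finite sum of spaces $\mathcal Y_\ell$, and let $N=\dim E$. Define the unit vector $\phi_x\in E$ by $\langle f,\phi_x\rangle=f(x)/\sqrt N$.

**Lemma 4 (A new point is far from the span of the old ones).** *Fix $\eta\in(0,1)$. Take any sequence of such spaces with $N\to\infty$, and let $m\le(1-\eta)N$. For an independent $x\sim\nu$, put*
$$\Delta=\operatorname{dist}\big(\phi_x,\operatorname{span}(\phi_{x_1},\dots,\phi_{x_m})\big)^2.$$
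*Then $\lim_{s\downarrow0}\limsup\Pr(\Delta\le s)=0$.*

*Proof.* It suffices to find, within any subsequence, a further subsequence with this property. Put $D=N^{1/d}$.

*Separating the degrees.* Pass to a subsequence on which, for each integer $\Lambda$, the proportion of the dimension of $E$ in degrees at most $\Lambda D$ converges. Fix $\Lambda$ whose limit is within $\eta/4$ of the supremum of these limits. If $\Lambda'\to\infty$ slowly enough, the degrees in $(\Lambda D,\Lambda'D]$ eventually account for at most $\eta N/2$ dimensions. Removing them leaves a space $E_{\rm lo}\oplus E_{\rm hi}$.

Let $a_x,b_x$ be the projections of $\phi_x$ onto these two summands. Let $\Pi$ project onto the functions in $E_{\rm lo}\oplus E_{\rm hi}$ that vanish at $x_1,\dots,x_m$. Then
$$\Delta\ge\|\Pi(a_x+b_x)\|^2=\|\Pi a_x\|^2+Q(x),\qquad Q(x)=\langle\Pi(2a_x+b_x),b_x\rangle.$$
The middle expression has mean $\mathbb E\operatorname{rank}\Pi/N\ge\eta/2$. Also $\beta:=\mathbb EQ(x)=\mathbb E\|\Pi b_x\|^2\ge0$, because $\int a_x\otimes b_x\,d\nu=0$.

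*The function $Q$ is asymptotically constant.* Fix $\varepsilon>0$. By Lemma 3, applied to both squared norms in the display, each harmonic coefficient of $Q$ has variance at most $4/N$. The degrees below $\varepsilon D$ therefore contribute at most $C\varepsilon^d+o(1)$ to $\mathbb E\|Q-\beta\|^2$.

For the other degrees, put $k_a=\langle a_x,a_{x'}\rangle$ and $k_b=\langle b_x,b_{x'}\rangle$. These dot-product kernels are orthogonal, and $\int(k_a^2+k_b^2)\,d\nu(x')\le1/N$. Since $\|\Pi\|_{\rm HS}^2\le N$, Cauchy–Schwarz gives
$$\langle Q,\psi\rangle^2\le N\iint\psi(x)\psi(x')\,(4k_a+k_b)k_b\,d\nu\,d\nu.$$
By Funk–Hecke and Cauchy–Schwarz, the part of $Q$ in degrees at least $\varepsilon D$ has squared norm at most
$$4\sup_{\ell\ge\varepsilon D}\Big(N\int k_b^2G_\ell^2\,d\nu\Big)^{1/2}.$$
Let $s$ be the angle between $x$ and $x'$, and fix $R>0$. By (3), we have $G_\ell^2\le C/(\varepsilon R)$ where $\sin s\ge R/D$. Elsewhere we use $k_b^2\le C/(\Lambda'D\sin s)$, also from (3). Hence
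$$N\int k_b^2G_\ell^2\,d\nu\le\frac C{\varepsilon R}+\frac{CR^{d-1}}{\Lambda'}.$$
Let $N\to\infty$, then $R\to\infty$, then $\varepsilon\to0$. We obtain $Q(x)-\beta\to0$ in probability.

*The low degrees.* If $\beta\ge\eta/4$ along a subsequence, we are done. Otherwise we may assume $\mathbb E\|\Pi a_x\|^2\ge\eta/4$. Let $B$ be a cap of radius $R/D$. By Lemma 3, the average of $\|\Pi a_x\|^2$ over $B$ has variance at most $CR^{-d}$. So $\sup_B\|\Pi a_x\|^2\ge\eta/8$, except with probability $C\eta^{-2}R^{-d}$.

The map $x\mapsto\Pi a_x$ is bounded by $1$ and has degree at most $\Lambda D$. Outside the exceptional event, Lemma 2(ii) bounds the fraction of $B$ on which $\|\Pi a_x\|\le e^{-t}$. By rotation invariance,
$$\Pr(\|\Pi a_x\|\le e^{-t})\le\frac C{\eta^2R^d}+\frac{C(\Lambda R+\log(8/\eta))}{t}.$$
Choose $R$ large and then $t$ large. Since $\Delta\ge\|\Pi a_x\|^2+(Q(x)-\beta)$, the lemma follows. ∎

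We now prove clause (a). All limits are along the given sample sizes.

**Step 1: splitting the spectrum.** Under either hypothesis there is $\kappa=\kappa_n>0$ with
$$N:=\#\{i:\lambda_i\ge\kappa\}=(1+o(1))n,\qquad\delta+\sum_{\lambda_i<\kappa}\lambda_i=o(n\kappa).\tag{4}$$
Under the second hypothesis, take $\kappa=\lambda_n$. Under the first, take $\kappa$ from (1), so that
$$\sum_i\mathcal L_i(1-\mathcal L_i)+\delta/\kappa=n/\mathcal E_0=o(n).$$
Then $\sum_{\lambda_i\ge\kappa}(1-\mathcal L_i)$, $\sum_{\lambda_i<\kappa}\mathcal L_i$ and $\delta/\kappa$ are all $o(n)$. Together with (1), and the bound $\lambda_i/\kappa\le2\mathcal L_i$ for $\lambda_i<\kappa$, this gives (4).

Let $E$ be the sum of the $\mathcal Y_\ell$ with $\mu_\ell\ge\kappa$.

**Step 2: the Gram matrix.** Put $\mathbf A_m=(\langle\phi_{x_i},\phi_{x_j}\rangle)_{i,j\le m}$ and $T_m(s)=\operatorname{tr}\,s(\mathbf A_m+s\mathbf I)^{-1}$. Interlacing gives $0\le T_m-T_{m-1}\le1$. By McDiarmid and Borel–Cantelli, $T_n(s)=\mathbb ET_n(s)+o(n)$ almost surely for each $s>0$.

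With $\Sigma=\sum_{i<m}\phi_{x_i}\otimes\phi_{x_i}$, the Schur complement formula gives
$$\mathbb ET_m(s)=m\,\mathbb E\frac{s}{s+\Delta_s},\qquad\Delta_s=\langle\phi_{x_m},s(s+\Sigma)^{-1}\phi_{x_m}\rangle.$$
Here $\Delta_s$ is at least the squared distance from $\phi_{x_m}$ to the span of its predecessors. Take $m=\lfloor(1-\eta)N\rfloor$, use Lemma 4 and $T_n\le T_m+n-m$, and let $\eta\downarrow0$. This yields
$$\lim_{s\downarrow0}\limsup T_n(s)/n=0\quad\text{almost surely}.\tag{5}$$

Next take $m=n$, and put $u=\mathbb ET_n(s)/n$. Since $\mathbb E\,\phi_x\otimes\phi_x$ is $1/N$ times the identity,
$$\mathbb E\Delta_s=\frac{N-n+1+\mathbb ET_{n-1}(s)}N\le u+o(1).$$
Jensen's inequality gives $u\ge s/(s+u+o(1))$. Thus, for $0<s\le1$,
$$\liminf T_n(s)/n\ge\sqrt s/2\quad\text{almost surely}.\tag{6}$$

**Step 3: returning to KR.** Let $\mathbf G=\mathbf K+\delta\mathbf I$. Let $\mathbf B$ be $\delta\mathbf I$ plus the kernel matrix of the modes outside $E$. Then $\mathbf G\succeq\kappa N\mathbf A_n$, and $\operatorname{tr}\mathbf B=o(n^2\kappa)$ by (4).

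Fix $\varepsilon>0$. By (5), there is $s'>0$ such that, eventually, all but $\varepsilon n$ eigenvalues of $\mathbf G$ exceed $\kappa Ns'$. All but $\varepsilon n$ eigenvalues of $\mathbf B$ are $o(n\kappa)$. Hence $\mathbf B\mathbf G^{-1}$ has norm $o(1)$ on a subspace of $\mathbb R^n$ of codimension at most $2\varepsilon n$.

For labels $\mathbf y$, the projection of $\hat f$ onto $E$ has sample values $\mathbf y-\mathbf B\mathbf G^{-1}\mathbf y$. Therefore
$$\mathbf y^\top(\mathbf A_n+s\mathbf I)^{-1}\mathbf y=\min_{g\in E}\Big\{N\|g\|^2+\frac1s\sum_i(y_i-g(x_i))^2\Big\}\le N\|\hat f\|^2+\frac{|\mathbf B\mathbf G^{-1}\mathbf y|^2}s.$$
Sum this over an orthonormal basis of the subspace, and use the bound $1/s$ on its complement. We get
$$T_n(s)/s\le NV_n+(2\varepsilon+o(1))\,n/s.$$
By (6), $\liminf V_n\ge1/(2\sqrt s)-2\varepsilon/s$ almost surely. Let $\varepsilon\downarrow0$ and then $s\downarrow0$ through rational values. Fatou's lemma gives $\mathcal R_n\to\infty$. ∎

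### A.2 Clause (b): decay faster than every power law

Let $t_n=\sum_{i>n}\lambda_i$. If $t_n\ge cn\lambda_n$ for all large $n$, then $t_{n-1}\le(1+1/(cn))\,t_n$, so $t_n\gtrsim n^{-1/c}$. This contradicts the assumed decay. Thus $t_n/(n\lambda_n)\to0$ along a subsequence, and clause (a) applies.

For the example we use high degrees as an implicit ridge, in the spirit of Haas et al. (2023). Take $K=\sum_ja_jG_{\ell_j}$ with $a_j>0$. Given $\ell_1<\dots<\ell_j$, let $E=\bigoplus_{i\le j}\mathcal Y_{\ell_i}$, and make two choices.

- Choose $n=n_j\ge j\dim E$ so large that, with probability at least $1-1/j$, every $g\in E$ has $\sum_{i\le n}g(x_i)^2\ge n\|g\|^2/2$.
- By (3), choose $\ell_{j+1}$ so large that $d_{\ell_{j+1}}\ge jn$ and, with probability at least $1-1/j$, every matrix $(G_\ell(x_i\cdot x_k))_{i,k\le n}$ with $\ell\ge\ell_{j+1}$ lies between $\mathbf I/2$ and $2\mathbf I$.

On these events, the kernel matrix $\mathbf B$ of the modes outside $E$ lies between $a\mathbf I/2$ and $2a\mathbf I$, where $a=\sum_{i>j}a_i$.

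The projection $g$ of $\hat f$ onto $E$ has sample values $(\mathbf K-\mathbf B)\mathbf K^{-1}\mathbf y$. This matrix is a contraction conjugated by $\mathbf B^{1/2}$, so $\|g\|^2\le8|\mathbf y|^2/n$. The map $\mathbf y\mapsto g$ has rank at most $\dim E$, so it contributes at most $8/j$ to $V_n$. The remainder satisfies
$$\|\hat f-g\|^2\le\frac{a}{d_{\ell_{j+1}}}\,\mathbf y^\top\mathbf K^{-1}\mathbf y\le\frac{2|\mathbf y|^2}{jn}.$$
Hence $V_{n_j}\le10/j$ with probability at least $1-2/j$. None of the choices involved the weights $a_j$, so these can be taken to decay as fast as we wish. ∎

### A.3 Clause (c): the quantitative bound

Here $c$ and $C$ depend only on $d$ and $\eta$. Let $V$ denote the claimed lower bound. We will choose $c_*$ small and then $\alpha_0$ large, so we may assume $1\le V\le\alpha$. Put $\theta=\eta/8$ and $D=n^{1/d}$. Suppose, for a contradiction, that $\Pr(V_n\le V)>\eta$.

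**Setup.** Let $H$ be the RKHS, with $\|f\|_H^2=\sum\|f_\ell\|^2/\mu_\ell$. For a finite set $X'$, define
$$P_{X'}(x)=\sup\{f(x)^2:\ \|f\|_H\le1,\ f|_{X'}=0\}.$$
Let $X=\{x_1,\dots,x_{n-1}\}$, $P=P_X$ and $W=\{f\in H:f|_X=0\}$. For $x\notin X$, let $u_x$ be the element of $W$ of least $H$-norm with $u_x(x)=1$. Then $\|u_x\|_H^2=1/P(x)$, and $u_{x_n}=u_n$.

Let $\Gamma$ be the set of $x\notin X$ such that $\|u_x\|^2\le2V/n$ and the design $X\cup\{x\}$ has noise amplification at most $V$. When $V_n\le V$, at least half of the $u_i$ have $\|u_i\|^2\le2V/n$. Exchangeability therefore gives $\mathbb E\nu(\Gamma)\ge4\theta$.

Let $L_0$ be the least degree with $N_{L_0}\ge2n/\theta$. Fix a constant $C_0$ with $L_0+2D\le C_0D$, and set
$$b=\frac{4(d+17)}\theta,\qquad h=\Big\lceil\frac{bC_0D\log\alpha}\alpha\Big\rceil\le D,\qquad\gamma_j=\mu_{jh}.$$
The *level* of a point is $j(x)=\min\{j\ge1:P(x)\ge n\gamma_j\}$. Let $j_*$ be the largest $j$ with $\Pr(j(x)\ge j)\ge2\theta$, where $x\sim\nu$ is independent of $X$.

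To bound $j_*$, let $p$ be the sum of squares of an $L^2$-orthonormal basis of the polynomials of degree at most $L_0$ vanishing on $X$. Then $p\le N_{L_0}$ and $\int p\,d\nu\ge N_{L_0}-n$. So $p\ge N_{L_0}/2\ge n$ outside a set of measure $\theta$. Since $P\ge\mu_{L_0}p$, we get $j_*\le\lceil L_0/h\rceil$, and hence $(j_*+1)h\le C_0D$.

Condition (2) now gives
$$\gamma_{j+1}\le\alpha^{-b}\gamma_j\quad(1\le j\le j_*),\qquad\sum_{\ell>jh}d_\ell\mu_\ell\le Cn\gamma_j\quad(1\le j\le j_*+1).\tag{7}$$
For the second bound, use monotonicity up to $L_1=\lceil C_0D\rceil$, and $\mu_\ell\le(L_1/\ell)^\alpha\mu_{L_1}$ beyond it.

Put $\Omega_j=\{x\in\Gamma:j(x)=j\}$ and $Z_0=\{x:j(x)\ge j_*\}$. By the choice of $j_*$,
$$\sum_{j\le j_*}\mathbb E\nu(\Omega_j)\ge2\theta.\tag{8}$$
By rotation invariance, each fixed point lies in $Z_0$ with probability at least $2\theta$. So, for every fixed set $B$ of positive measure,
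$$\Pr\big(\nu(Z_0\cap B)>\theta\nu(B)\big)\ge\theta.\tag{9}$$

Let $\Pi_i$ project onto degrees at most $ih$, with $\Pi_i=0$ for $i\le0$. Define $\|f\|_j^2=\|f\|^2+\gamma_j\|f\|_H^2$. If $f\in W$, $\|f\|_j\le1$ and $1\le i\le j_*+1$, then
$$f(x)^2\le P(x)/\gamma_j,\qquad(\Pi_if)(x)^2\le Cn,\qquad(f-\Pi_if)(x)^2\le Cn\gamma_i/\gamma_j.\tag{10}$$
These are bounds on norms of linear functionals. They therefore remain true after summing the left sides over a $\|\cdot\|_j$-orthonormal family.

Finally, let $p_j$ be the sum of squares of an orthonormal basis of $(W,\|\cdot\|_j)$. Testing with $u_x$ gives
$$p_j(x)\ge\|u_x\|_j^{-2}\ge\frac n{3V}\qquad\text{on }\Omega_1\cup\dots\cup\Omega_j.\tag{11}$$

**Step 1: a level is controlled by a window of degrees.** Fix $1\le j\le j_*$ and put $M_j=\Pi_{j+1}-\Pi_{j-2}$. Hilbert–Schmidt (HS) norms of maps on subspaces of $W$ refer to $\|\cdot\|_j$.

*Claim. If $M_j:W'\to L^2$ has squared HS norm at most $n\alpha^{-10}$ on a closed subspace $W'\subset W$ of codimension at most $r$, then*
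$$\nu(\Omega_j)\le CV\Big(\frac{r+1}n+\alpha^{-3}\Big).\tag{12}$$

We may assume that $\Gamma$ contains a point $x'$. Write interpolation on $X\cup\{x'\}$ as $J=\mathcal IS$, where $S$ evaluates at the $n$ points and $\mathcal I:\mathbb R^n\to L^2$ interpolates.

On the range of $\Pi_{j+1}$ with the $L^2$ norm, $\|S\|_{\rm HS}^2\le Cn^2$. So at most $n\alpha^{-3}$ of its squared singular values exceed $Cn\alpha^3$. Similarly $\|\mathcal I\|_{\rm HS}^2\le V\le\alpha$, so at most $n\alpha^{-3}$ of its squared singular values exceed $\alpha^4/n$. Call the corresponding right singular vectors exceptional.

For $f\in W$, put $g=M_jf+(f-\Pi_{j+1}f)$. Let $W''$ consist of those $f\in W'$ such that $f(x')=0$, $M_jf$ is orthogonal to the exceptional vectors of $S$, and $Sg$ is orthogonal to those of $\mathcal I$. Its codimension in $W$ is at most $r+1+2n\alpha^{-3}$. On $W''$ we have $Jf=0$, and so
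$$f=(1-J)\Pi_{j-2}f+g-Jg.$$
We bound the squared HS norm of each term as a map $W''\to L^2(\Omega_j)$.

- The first term vanishes if $j\le2$. Otherwise it lies in $W$ and has squared $H$-norm at most $\|f\|^2/\gamma_{j-2}$. Since $P<n\gamma_{j-1}$ on $\Omega_j$, it contributes at most $n\alpha^{-b}$.
- By (7), (10) and the hypothesis, $g$ contributes at most $Cn\alpha^{-10}$.
- The map $f\mapsto Sg$ has squared HS norm at most $C(n\alpha^3\cdot n\alpha^{-10}+n^2\alpha^{-b})$. Multiplying by $\alpha^4/n$ shows that $Jg$ contributes at most $Cn\alpha^{-3}$.

Each basis vector of the orthogonal complement of $W''$ contributes at most $1$ to $\int_{\Omega_j}p_j\,d\nu$. This integral is therefore at most $r+1+Cn\alpha^{-3}$, and (11) proves the claim.

The rank of $M_j$ is at most $Cnh/D\le Cn\log\alpha/\alpha$. Taking $W'=W\cap\ker M_j$ gives
$$\nu(\Omega_j)\le CV\log\alpha/\alpha\qquad(1\le j\le j_*).\tag{13}$$

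**Step 2: few levels are occupied.** Suppose that $k\ge1$, $j=j_*-1-k\ge1$, and $\sum_{i\le j}\mathbb E\nu(\Omega_i)\ge\theta$. Put $p=\sum_i(\Pi_{j_*-1}f_i)^2$, for an orthonormal basis $(f_i)$ of $(W,\|\cdot\|_j)$. This is the squared length of a polynomial map of degree at most $C_0D$. By (7), (10) and (11),
$$p\le Cn\ \text{ everywhere},\qquad p\le Cn\alpha^{-bk}\ \text{ on }Z_0,\qquad p\ge\frac n{4V}\ \text{ on }\bigcup_{i\le j}\Omega_i.$$
In particular, rotation invariance gives $\mathbb Ep(x)\ge\theta n/(4V)$ for every $x$.

Let $B$ be a cap of radius $C_1V^{2/d}/D$. This radius is at most $1$ for large $\alpha$, since $V^{2/d}\le\sqrt\alpha$. By Lemma 3, the average of $p$ over $B$ has variance at most $Cn^2/(C_1^dV^2)$. For a large constant $C_1$, it follows that $\sup_Bp\ge\theta n/(8V)$ with probability at least $1-\theta/2$.

This event meets the event in (9). On their intersection, Lemma 2(ii) gives
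$$c/V\le\exp\big(CV^{2/d}-ck\log\alpha\big).$$
Hence $k<k_0$ for an integer $k_0$ with $1\le k_0\le C(1+V^{2/d}/\log\alpha)$. With (8), and $\Omega_j=\emptyset$ for $j\le0$, we conclude that
$$\sum_{j=j_*-k_0}^{j_*}\mathbb E\nu(\Omega_j)\ge\theta.\tag{14}$$

Combining (13) and (14) yields $\theta\le CV(\log\alpha+V^{2/d})/\alpha$. For $V=c_*\alpha^{d/(d+2)}$, this fails when $c_*$ is small and $\alpha$ is large. That proves the clause for $d\le4$.

From now on, $d\ge5$ and $V=c_*\alpha/\log\alpha$. We show that only the top two levels matter in (14). If $j_*\le2$, then (13) already contradicts (14) for small $c_*$. So assume $j_*\ge3$, and put
$$t=n\gamma_{j_*-1},\qquad R=\alpha^{0.58},\qquad\rho=R/D,\qquad\tau=\frac{\log\alpha}h.$$
Then $Z_0=\{P<t\}$ and $\rho\le c\alpha/D\le\tau\le\alpha/D\le1$.

**Step 3: a few added points spread $Z_0$ over the sphere.** Partition the sphere into cells of diameter at most $\rho$ and measure at least $c\rho^d$, for example the Voronoi cells of a maximal separated set.

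*Claim. With probability at least $1-\theta/2$, there is a set $Y$ of at most $CnR^{-d/2}\log\alpha$ points such that $Z=\{P_{X\cup Y}<t\}$ covers more than a fraction $\theta$ of each cell, apart from bad cells of total measure at most $C/\alpha$.*

Fix a cell. Let $a_m$ be the least number of points, placed anywhere, whose addition to $x_1,\dots,x_m$ makes the resulting set $\{P_{X'}<t\}$ cover more than a fraction $\theta$ of the cell. This is measurable, because $P_{X'}(x)$ is upper semicontinuous in the points of $X'$. We have $a_m\le a_{m-1}\le a_m+1$. By (9), $\Pr(a_m=0)\ge\theta$ for $m\ge n-1$.

Set
$$m'=\lceil nR^{-d/2}\rceil,\qquad a=\Big\lceil\frac{4n}{\theta m'}\Big\rceil,\qquad m_i=n-1+im',\qquad\pi_i=\Pr(a_{m_i}\ge ia)$$
for $0\le i\le i_*=\lceil\log_2\alpha\rceil$. For large $\alpha$, all $m_i\le2n$.

For $i<i_*$, consider $F_m=\min\{1,(a_m/a-i)_+\}$. Its decrements lie in $[0,1/a]$, so Efron–Stein gives
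$$\operatorname{Var}F_m\le\frac{2n}a\,\mathbb E(F_{m-1}-F_m).$$
The expected decrements over $m_i<m\le m_{i+1}$ sum to at most $\pi_i$. Some $m$ in this range therefore has $\operatorname{Var}F_m\le\theta\pi_i/2$. On the other hand,
$$\operatorname{Var}F_m\ge\Pr(F_m=0)\Pr(F_m=1)\ge\theta\pi_{i+1}.$$
Thus $\pi_{i+1}\le\pi_i/2$, and $\pi_{i_*}\le1/\alpha$.

Call a cell bad if its value of $a_{m_{i_*}}$ is at least $i_*a$. By Markov's inequality, the bad cells have total measure at most $2/(\theta\alpha)$ with probability at least $1-\theta/2$. Let $Y$ consist of $x_n,\dots,x_{m_{i_*}}$ and the points required by all the other cells. Its size is at most $i_*m'+CnR^{-d}i_*a$, which proves the claim.

In Steps 4 and 5 we work on this event.

**Step 4: most great circles see $Z$.** We show that the set $\mathcal B=\{(x,v):\mathcal A_\tau1_Z(x,v)<\theta/4\}$ has measure
$$q\le CR\log\alpha/\alpha.\tag{15}$$

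Let $\psi$ be $1_Z$ minus its cellwise average. The measure on pairs $(x,v)$ is invariant under motion along great circles, and the difference of two independent Cauchy variables of scale $\tau$ is Cauchy of scale $2\tau$. Hence
$$\|\mathcal A_\tau\psi\|^2=\iint\psi(x)\psi(x')\chi(s)\,d\nu\,d\nu,\qquad\chi(s)=\frac{c\,\omega(s)}{\sin^{d-1}s},\qquad\omega(s)=\frac{\sinh2\tau}{\pi(\cosh2\tau-\cos s)}.$$
Here $s\in[0,\pi]$ is the angle between $x$ and $x'$, and $\omega$ is the wrapped Cauchy density of that angle. Direct calculation gives $\omega(s)\le C\tau/(\tau^2+s^2)$ and $|(\log\chi)'(s)|\le C/\sin s$.

Fix $x$. On a cell where $\sin s\ge2\rho$ throughout, the oscillation of $\chi$ is at most $C\chi(s)\rho/\sin s$, and $\psi$ has mean zero. On any other cell, $\sin s\le3\rho$ throughout, and we use $|\psi|\le1$. Therefore
$$\|\mathcal A_\tau\psi\|^2\le C\int_0^\pi\omega(s)\min\Big\{1,\frac\rho{\sin s}\Big\}ds\le C\frac\rho\tau\Big(1+\log\frac\tau\rho\Big)\le\frac{CR\log\alpha}\alpha.$$
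At a point of $\mathcal B$, either $|\mathcal A_\tau\psi|>\theta/4$ or $\mathcal A_\tau1_{\rm bad}>1/2$, where $1_{\rm bad}$ is the indicator of the bad cells. Markov's inequality gives (15).

**Step 5: the lower levels are nearly empty.** Fix $1\le j\le j_*-2$ and put $L=(j+1)h$. For a polynomial $g$ of degree at most $L$, define
$$Ug(x,v)=e^{-L\tau}g(z_{x,v}(i\tau)).$$
The quadratic form $\|Ug\|^2$ is rotation invariant. By Schur's lemma it equals $\sum_\ell w_\ell\|g_\ell\|^2$. Continuing the addition formula along a great circle to the parameters $\pm i\tau$ identifies
$$w_\ell=e^{-2L\tau}G_\ell(\cosh2\tau).$$

Laplace's formula states that $G_\ell(\cosh u)=\mathbb E(\cosh u+\zeta\sinh u)^\ell$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. For $u\ge0$ we have $e^{\zeta u}\le\cosh u+\zeta\sinh u\le e^u$. Restricting to $\zeta\ge1-1/(1+\ell u)$ for the lower bound gives
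$$c(1+\ell u)^{-d}e^{\ell u}\le G_\ell(\cosh u)\le e^{\ell u}.$$
Since $e^{h\tau}=\alpha$ and $L\tau\le C_0\alpha$, it follows that
$$w_\ell\ge c\alpha^{-d-6}\quad(L-3h\le\ell\le L),\qquad w_\ell\le\alpha^{-d-17}\quad(\ell\le L-(d+17)h).\tag{16}$$

Let $(f_i)$ be any finite $\|\cdot\|_j$-orthonormal family vanishing on $X\cup Y$. By (7) and (10), with $P_{X\cup Y}$ in place of $P$, the sum $\sum_i(\Pi_{j+1}f_i)^2$ is at most $Cn$ everywhere and at most $Cn\alpha^{-b}$ on $Z$. Lemma 2(i) gives
$$\sum_i|U\Pi_{j+1}f_i|^2\le Cn\alpha^{-b\theta/4}=Cn\alpha^{-d-17}\qquad\text{outside }\mathcal B.$$
Let $M'=\Pi_{j+1}-\Pi_{j-d-16}$, which has rank at most $Cn\log\alpha/\alpha$. The lower degrees are controlled by (16) and $\sum_i\|\Pi_{j+1}f_i\|^2\le Cn$. Hence
$$\int_{\mathcal B^c}\sum_i|UM'f_i|^2\le Cn\alpha^{-d-17}.\tag{17}$$

Give the range of $M'$ the norm $\|Ug\|$. For an orthonormal basis $(e_i)$ in this norm, $\sum_i|Ue_i|^2$ is rotation invariant. Rotations act transitively on pairs $(x,v)$, so this function is the constant $\operatorname{rank}M'$. The form $\int_{\mathcal B}|Ug|^2$ thus has trace $q\operatorname{rank}M'$. On a subspace $\mathcal V$ of codimension at most $2q\operatorname{rank}M'$, it is therefore at most $\|Ug\|^2/2$.

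Put $W'=\{f\in W:f|_Y=0,\ M'f\in\mathcal V\}$. For orthonormal families in $W'$, inequality (17) gives $\sum_i\|UM'f_i\|^2\le Cn\alpha^{-d-17}$. By (16),
$$\sum_i\|M_jf_i\|^2\le Cn\alpha^{-11}\le n\alpha^{-10}.$$
So (12) applies with $r=|Y|+2q\operatorname{rank}M'$. Using $d\ge5$, $V\le\alpha$ and $n\ge\alpha^5$, we obtain
$$\nu(\Omega_j)\le CV\big(R^{-d/2}\log\alpha+R\alpha^{-2}\log^2\alpha+\alpha^{-3}\big)\le C\alpha^{-0.42}\log^2\alpha.\tag{18}$$

**Step 6: the contradiction.** The sum in (14) has at most $C\alpha^{0.4}$ terms. Bound its top two terms by (13) and the others by (18). The sets $\Omega_j$ are disjoint, so failure of the event in Step 3 contributes at most $\theta/2$. Thus
$$\theta\le\frac\theta2+C\alpha^{-0.02}\log^2\alpha+Cc_*.$$
This is false when $c_*$ is small and $\alpha_0$ is large, which proves the clause. ∎

**Remarks on proofs and proof techniques.** Lemma 2 is a Remez-type estimate, proved by the harmonic measure method familiar from the Logvinenko–Sereda theorem. Inequality (6) is a form of Mourtada's (2022) lower bound. Counting concentrated functions by a trace, as in Step 5, goes back to Landau (1967). Step 3 uses the sprinkling idea from percolation theory. Deriving a sharp rank transition from symmetry and concentration has a precedent in coding theory (Kudekar et al., 2017).
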